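\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Sharp superlinear rates for feasibility problems]{Sharp superlinear rates without second order regularity for algorithms based on supporting halfspaces and quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Algorithms that project onto intersections of supporting halfspaces are known to converge superlinearly for regular convex set intersection and convex inequality problems in $\R^n$, but the known rates require higher order assumptions. We show that convexity already forces a rate, and we determine it. First, we prove that the linearization errors of any convex function obey a summability estimate across scales. Second, we deduce that the error ratios of the algorithms, taken over several steps for nonsmooth problems, lie in $\ell^q$, where $q=n/2$ for sets and $q=(n+1)/2$ for inequalities. Accuracy $\epsilon$ is therefore reached in $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ iterations, uniformly over all problems with a given dimension and error bound constant. Third, we prove a converse: every positive sequence of $\ell^q$ norm at most $1/400$ is the sequence of error ratios of some $\mathcal{C}^1$ problem, however many halfspaces are stored. Lastly, we obtain the same characterization for Newton's method on systems of convex equations.
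\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We study two feasibility problems in $\R^n$. The \emph{Set Intersection Problem} (SIP) has as its data closed convex sets $K_1,\dots,K_r\subset\R^n$, where $n\geq2$, and reads
\begin{equation}
\text{(SIP):}\quad\text{Find }x\in K:=K_1\cap\dots\cap K_r.
\end{equation}
The \emph{Convex Inequality Problem} (CIP) has as its data a convex function $f:\R^n\to\R$, where $n\geq1$, and reads
\begin{equation}
\text{(CIP):}\quad\text{Find }x\in K:=\{x\mid f(x)\leq0\}.
\end{equation}
We assume throughout that $K\neq\emptyset$.

A projection onto some $K_l$, or a subgradient of $f$, gives a halfspace containing $K$. The algorithms analyzed by Pang \cite{Pan15,Pan14} store the halfspaces from recent iterations and project onto their intersection by quadratic programming. For inequalities, methods of this kind go back to \cite{Pol69,Rob76,GP98}.

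Two rates are proved in \cite{Pan14} under a constraint qualification at the limit $\bar x$. If $p$ is large enough and the halfspaces of $p$ iterations are stored, then
\begin{equation}\label{eq:ratio}
\frac{\|x_{i+p}-\bar x\|}{\|x_i-\bar x\|}\to0,
\end{equation}
and $p=1$ suffices for suitable smooth problems. If moreover the sets have the second order supporting hyperplane (SOSH) property, or $f$ is strongly semismooth, then the convergence is $p$-term quadratic.

We ask what lies between these two statements. \emph{In the absence of SOSH, which sequences can occur as the ratios in \eqref{eq:ratio}?} One might expect that they can tend to zero arbitrarily slowly, as they can for Newton's method on a general $\mathcal{C}^1$ equation. This turns out to be false. The answer is the space $\ell^q$, where
\begin{equation}\label{eq:q}
q:=\frac n2\ \text{ for the SIP},\qquad q:=\frac{n+1}2\ \text{ for the CIP}.
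\end{equation}

The closest earlier result that we know of concerns one variable. Radzik's analysis of the Newton--Dinkelbach method \cite{Rad98} (see also \cite[Lemma 3.1]{DKNV}) uses the inequality $f(x_{i+1})/f(x_i)+f'(x_{i+1})/f'(x_i)\leq1$. Summing it shows that the ratios are in $\ell^1$ when the derivatives stay away from zero. So for the CIP with $n=1$, our upper bound is essentially known. That argument relies on the monotonicity of the sequence of derivatives, and we shall see that its conclusion fails for the CIP when $n\geq2$.

In several variables, the usual route to superlinear convergence is semismoothness \cite{Mif77,QS93}, which gives no rate by itself. Charisopoulos and Davis \cite{CD24} replace the halfspaces by hyperplanes and obtain a superlinear improvement within $n$ steps. Their rate assumes that linearization errors are $O(\|x-\bar x\|^{1+\eta})$ for some $\eta>0$. For superlinear and quadratic convergence of circumcentered methods on smooth sets, see \cite{BBIS24,BC26}. Rates of the form $(C/i)^{ci}$ also occur for quasi-Newton methods \cite{RN21}, under assumptions on the variation of the Hessian.

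\subsection{Contributions of this paper}

Section \ref{sec:sum} gives a quantitative form of semismoothness that holds for every convex function at every point (Theorem \ref{thm:sum}). In particular, the error in the supporting hyperplane estimate of \cite[Theorem 3.4]{Pan14} is summable to the power $n/2$ over dyadic scales (Corollary \ref{cor:sets}).

Sections \ref{sec:rates} and \ref{sec:sharp} answer the question above.
\begin{itemize}
\item Under an error bound and with enough stored halfspaces, the $p$-term ratios are in $\ell^q$, and
\[
\|x_{Np}-\bar x\|\leq\big(AN^{-1/q}\big)^N\|x_0-\bar x\|\quad\text{for all }N\geq1.
\]
Here $A$ depends only on the error bound constant, and $p$ only on this constant and $n$. (See Corollary \ref{cor:uniform}.) No smoothness is assumed, and $K$ may have empty interior.
\item For smooth problems, the one-term ratios are in $\ell^q$. (See Corollary \ref{cor:smooth}.)
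\item Every positive sequence with $\ell^q$ norm at most $1/400$ is exactly the sequence of one-term ratios of a $\mathcal{C}^1$ problem. (See Theorem \ref{thm:realize}.)
\end{itemize}
As a result, the worst case number of iterations to reach accuracy $\epsilon$ on a smooth problem is
\begin{equation}\label{eq:count}
\big(q+o(1)\big)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.
\end{equation}
For nonsmooth problems we obtain the same order, but we do not determine the leading constant.

Section \ref{sec:newton} shows that $\ell^{(n+1)/2}$ also describes the error ratios of Newton's method for $n$ equations whose components are convex, or are differences of convex functions.

\subsection{Notation}

We use the following notation.
\begin{description}
\item[$\B(x,t)$] The closed ball with center $x$ and radius $t$, with $\B:=\B(0,1)$.
\item[$P_C(x)$, $d(x,C)$] The projection of $x$ onto $C$ and the distance from $x$ to $C$.
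\item[$N_C(x)$, $\partial f(x)$] The normal cone and the subdifferential of convex analysis.
\item[$\angle(y,y')$] The angle between nonzero vectors $y$ and $y'$.
\item[$\|\{\theta_i\}\|_q$] The norm $(\sum_i|\theta_i|^q)^{1/q}$ of a finite or infinite sequence.
\item[$\nu_m$] The volume of the unit ball of $\R^m$, with $\nu_0=1$. We recall that $\frac2m\nu_{m-1}\leq\nu_m\leq2\nu_{m-1}$ and $\nu_m=\frac{2\pi}m\nu_{m-2}$.
\end{description}
We make no attempt to optimize numerical constants.

\section{Preliminary results}

To treat both problems together, we set $f:=\max_ld(\cdot,K_l)$ for the SIP. The next algorithm combines Algorithms 3.1 and 4.1 of \cite{Pan14}, with exact projections. Inexact steps are discussed in Remark \ref{rem:inexact}.

\begin{algorithm}\label{alg}
(Supporting halfspaces and quadratic programming) The inputs are $x_0\notin K$ and a memory parameter $\bar p\in\{0,1,2,\dots\}\cup\{\infty\}$.

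\textbf{Step 0:} Let $i=0$.

\textbf{Step 1:} Stop if $x_i\in K$. For the CIP, choose $y_i\in\partial f(x_i)$ and generate
\begin{equation}\label{eq:H}
H_i:=\{x\mid f(x_i)+\ip{y_i}{x-x_i}\leq0\}.
\end{equation}
For the SIP, generate $\{x\mid\ip{x_i-P_{K_l}(x_i)}{x-P_{K_l}(x_i)}\leq0\}$ for each $l$ with $x_i\notin K_l$. Let $H_i$ be the halfspace coming from a set farthest from $x_i$, and let $y_i$ be its outer unit normal.

\textbf{Step 2:} Let $F_i$ be the intersection of all halfspaces generated in iterations $\max(i-\bar p,0),\dots,i$, and let $x_{i+1}=P_{F_i}(x_i)$.

\textbf{Step 3:} Increase $i$ by one and return to Step 1.
\end{algorithm}

The relations $y_i\in\partial f(x_i)$ and \eqref{eq:H} hold for the SIP as well. The following consequences of Fej\'er monotonicity are standard.

\begin{prop}\label{prop:basic}
(Basic convergence) Algorithm \ref{alg} stops at, or converges to, a point $\bar x$ with $f(\bar x)=0$. Let $\rho_i:=\|x_i-\bar x\|$. Whenever $x_i\notin K$, we have
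\begin{equation}\label{eq:fejer}
\rho_{i+1}^2\leq\rho_i^2-\frac{f(x_i)^2}{\|y_i\|^2}\quad\text{and}\quad\rho_i\leq2d(x_i,K).
\end{equation}
\end{prop}

\begin{proof}
Since $K\subset F_i\subset H_i$ and $d(x_i,H_i)=f(x_i)/\|y_i\|$, we have
\[
\|x_{i+1}-c\|^2\leq\|x_i-c\|^2-f(x_i)^2/\|y_i\|^2\quad\text{for all }c\in K.
\]
If the run is infinite, then $\{x_i\}$ and hence $\{y_i\}$ are bounded, so $f(x_i)\to0$. A cluster point $\bar x$ has $f(\bar x)=0$, and taking $c=\bar x$ shows that it is the limit. If the run stops at $\bar x=x_N$, then $\bar x$ is on the boundary of $F_{N-1}$. It is then not interior to $K$, so again $f(\bar x)=0$. The choice $c=\bar x$ gives the first inequality. The choice $c=P_K(x_i)$ gives $\|\bar x-c\|\leq d(x_i,K)$, and hence the second.
\end{proof}

If the algorithm stops, we set $\rho_i=0$ from then on and read $0/0$ as $0$.

\begin{defn}\label{def:reg}
(Regular run) A run of Algorithm \ref{alg} is \emph{$\kappa$-regular} if there is an $L>0$, with $L=1$ for the SIP, such that
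\begin{equation}\label{eq:reg}
\|y_i\|\leq L\quad\text{and}\quad L\rho_i\leq\kappa f(x_i)\quad\text{whenever }x_i\notin K.
\end{equation}
\end{defn}

\begin{rem}\label{rem:reg}
(Error bounds give regularity) All iterates lie in the ball $U:=\B(P_K(x_0),d(x_0,K))$. Suppose the subgradients of $f$ on $U$ have norm at most $L$, and $L\,d(x,K)\leq\frac\kappa2f(x)$ on $U\setminus K$. Then the run is $\kappa$-regular by \eqref{eq:fejer}.

If an error bound holds only near $\bar x$, then \eqref{eq:reg} holds for a tail of the run, and the arguments of Section \ref{sec:rates} apply to that tail. This covers the assumptions of \cite{Pan14}. For the SIP, the condition
\begin{equation}\label{eq:CQ}
v_l\in N_{K_l}(\bar x)\text{ and }\textstyle\sum_lv_l=0\quad\text{imply}\quad v_1=\dots=v_r=0
\end{equation}
gives a local error bound \cite[Lemma 3.9]{Pan14}. For the CIP, $0\notin\partial f(\bar x)$ gives a point $z$ with $f(z)<0$, and then $d(x,K)\leq\|x-z\|f(x)/|f(z)|$ for $x\notin K$ by convexity.
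\end{rem}

\begin{lem}\label{lem:cap}
(Volume of a cap) Let $0<\eta\leq s\leq1$, and let $u\in\R^n$ be a unit vector. The cap $\{z\in s\B\mid\ip zu>s-\eta\}$ has volume at most $\frac n4(2\eta)^{(n+1)/2}\nu_n$. If $s=1$, its volume is at least $\frac1{2n}\eta^{(n+1)/2}\nu_n$.
\end{lem}

\begin{proof}
The base of the cap has radius $\sqrt{2s\eta-\eta^2}$. This is at most $\sqrt{2\eta}$, and is at least $\sqrt\eta$ if $s=1$. Compare the cap with the cylinder and the cone of height $\eta$ over this base.
\end{proof}

To make our examples continuously differentiable, we use a theorem of Azagra and Mudarra.

\begin{thm}\label{thm:AM}
\cite[Theorem 1.10]{AM17} (Convex $\mathcal{C}^1$ extension) Let $E\subset\R^n$ be compact, let $\phi:E\to\R$, and let $G:E\to\R^n$ be continuous. Suppose $\phi(x)\geq\phi(y)+\ip{G(y)}{x-y}$ for all $x,y\in E$, with equality only if $G(x)=G(y)$. Then there is a convex $\mathcal{C}^1$ function on $\R^n$ whose values and gradients on $E$ are $\phi$ and $G$.
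\end{thm}

\section{\label{sec:sum}Summability of linearization errors}

We begin with a bound for sequences in which each point is separated from all later ones. Part (a) packs caps in an outer parallel body. This device is familiar from the approximation of convex bodies by polytopes \cite{Dud74,BI75,Kam92}, and we claim no novelty for it. Part (b) needs a different packing, and is the reason why the exponent is smaller for sets than for functions.

\begin{lem}\label{lem:peel}
(Successively separated points) Let $y_1,\dots,y_N\in\B$, let $u_1,\dots,u_N$ be unit vectors, and let $\eta_1,\dots,\eta_N\in(0,1]$. Suppose that
\begin{equation}\label{eq:peel}
\ip{y_k-y_j}{u_k}\geq\eta_k\quad\text{whenever }j>k.
\end{equation}

(a) We have $\|\{\eta_k\}\|_{(n+1)/2}\leq8$.

(b) If $n\geq2$ and all the $y_k$ are unit vectors, then $\|\{\eta_k\}\|_{n/2}\leq2600$.
\end{lem}

\begin{proof}
For (a), let $D_k:=y_k+\{z\in\B\mid\ip z{u_k}>1-\eta_k\}$. If $w\in D_k$ and $j>k$, then $\ip w{u_k}>\ip{y_j}{u_k}+1$ by \eqref{eq:peel}, so $w\notin y_j+\B$. The $D_k$ are thus disjoint subsets of $2\B$. By Lemma \ref{lem:cap} and the inequality $n\leq2^{(n+1)/2}$,
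\[
\sum_k\eta_k^{(n+1)/2}\leq n2^{n+1}\leq8^{(n+1)/2}.
\]

For (b), we pack sets in $\R^n\times\R$. Let $\tau_k:=\sqrt{\eta_k/2}$ and $\psi_k(z):=\|z\|-\ip{y_k}z\geq0$. For a fixed $k$, choose orthonormal coordinates $(z_1,z_2,z')\in\R\times\R\times\R^{n-2}$ in which $y_k=(1,0,0)$ and $u_k=(c,s,0)$ with $s\geq0$. Define
\begin{align*}
Z_k&:=\{z\mid3\leq z_1\leq4,\ s\leq z_2\leq2s+\tau_k,\ \|z'\|\leq\tau_k\},\\
D_k&:=\{(z,t)\mid z\in Z_k,\ t\geq0,\ \psi_k(z)\leq t^2<\psi_k(z)+\tau_k^2\}.
\end{align*}

\textbf{Claim 1: The sets $D_k$ are disjoint.}

Let $z\in Z_k$, and write $z_2=\alpha s+w_2$ with $\alpha\in[1,2]$ and $w_2\in[0,\tau_k]$. Then $z=\alpha u_k+\beta y_k+w$, where $\beta=z_1-\alpha c\geq1$ and $w=(0,w_2,z')$ satisfies $\|w\|^2\leq\eta_k$. Let $j>k$ and $\Delta:=\|y_k-y_j\|$. Since $y_j$ and $y_k$ are unit vectors, $\ip{y_k-y_j}{y_k}=\Delta^2/2$. Hence
\[
\psi_j(z)-\psi_k(z)=\ip{y_k-y_j}z\geq\eta_k+\frac{\Delta^2}2-\sqrt{\eta_k}\,\Delta\geq\frac{\eta_k}2=\tau_k^2.
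\]
Every $(z,t)\in D_k$ therefore has $t^2<\psi_j(z)$, and so is not in $D_j$.

\textbf{Claim 2: $D_k\subset6\B\times[0,3]$ and $\vol(D_k)\geq\frac13\tau_k^n\nu_{n-2}$.}

On $Z_k$ we have $\|z\|^2\leq16+9+1$ and
\[
\psi_k(z)=\|z\|-z_1\leq\frac{z_2^2+\|z'\|^2}{2z_1}\leq\frac{(2s+\tau_k)^2+\tau_k^2}6\leq(s+\tau_k)^2.
\]
Thus $t^2\leq2(s+\tau_k)^2\leq8$ on $D_k$, which proves the inclusion. For $z\in Z_k$, the admissible values of $t$ form an interval of length
\[
\frac{\tau_k^2}{\sqrt{\psi_k(z)+\tau_k^2}+\sqrt{\psi_k(z)}}\geq\frac{\tau_k^2}{3(s+\tau_k)}.
\]
Multiplying by $\vol(Z_k)=(s+\tau_k)\tau_k^{n-2}\nu_{n-2}$ proves the claim.

The two claims give $\sum_k\tau_k^n\leq9\cdot6^n\nu_n/\nu_{n-2}\leq9\pi\cdot6^n\leq36^n$. Hence $\|\{\eta_k\}\|_{n/2}\leq2\cdot36^2\leq2600$.
\end{proof}

We now prove the main estimate. From here on, $C_0:=5\cdot10^4$.

\begin{thm}\label{thm:sum}
(Quantitative semismoothness) Let $f:\R^n\to\R$ be convex, $\bar x\in\R^n$ and $L>0$. Consider finite or infinite sequences $t_k>0$, $x_k\in\B(\bar x,t_k)$ and $y_k\in\partial f(x_k)$ such that
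\[
t_{k+1}\leq t_k/2,\qquad\|y_k\|\leq L,\qquad f(x_k)\geq f(\bar x)-Lt_k.
\]
Define the linearization errors
\begin{equation}\label{eq:b}
b_k:=f(\bar x)-f(x_k)-\ip{y_k}{\bar x-x_k}\geq0.
\end{equation}

(a) We have $\|\{b_k/t_k\}\|_{(n+1)/2}\leq C_0L$.

(b) If $n\geq2$ and $\|y_k\|=L$ for all $k$, then $\|\{b_k/t_k\}\|_{n/2}\leq C_0L$.
\end{thm}

\begin{proof}
Let $q\geq1$ be the exponent in question. We may assume that $\bar x=0$, $f(0)=0$ and $L=1$, that the sequences are finite, and that every $b_k$ is positive. Then $x_k\neq0$ and $b_k\leq2t_k$. The affine function $\ip{y_j}{\cdot}-b_j$ is a minorant of $f$ that is exact at $x_j$. Comparing two of these minorants at $x_k$ gives
\begin{equation}\label{eq:compare}
\ip{y_k-y_j}{x_k}\geq b_k-b_j\quad\text{for all }j,k.
\end{equation}

For $m\in\mathbb{Z}$, let $G_m:=\{k\mid2^{-m-1}<b_k\leq2^{-m}\}$. For each nonempty $G_m$, let $k(m):=\max G_m$ and $\eta_m:=b_{k(m)}/(2t_{k(m)})\in(0,1]$. If $k\in G_m$, then $b_k\leq2b_{k(m)}$ and $t_k\geq2^{k(m)-k}t_{k(m)}$. So $\sum_{k\in G_m}b_k/t_k\leq8\eta_m$, and therefore
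\[
\|\{b_k/t_k\}\|_q\leq8\|\{\eta_m\}\|_q.
\]
If $m'\geq m+2$, then $b_{k(m')}\leq b_{k(m)}/2$, and \eqref{eq:compare} gives
\[
\left\langle y_{k(m)}-y_{k(m')},\frac{x_{k(m)}}{\|x_{k(m)}\|}\right\rangle\geq\frac{b_{k(m)}}{2\|x_{k(m)}\|}\geq\eta_m.
\]
Lemma \ref{lem:peel} now applies to the even and to the odd values of $m$ separately. Hence $\|\{b_k/t_k\}\|_q\leq8\cdot2\cdot2600\leq C_0$.
\end{proof}

\begin{cor}\label{cor:sets}
(Supporting hyperplanes across scales) Let $C\subset\R^n$ be closed and convex, where $n\geq2$, and let $\bar x\in C$. Let $\omega(t)$ be the supremum of $d(\bar x,A)/t$ over all hyperplanes $A$ supporting $C$ at a point of $\B(\bar x,t)$, with $\omega(t)=0$ if there are none. Then
\[
\big\|\{\omega(2^{-k})\}_{k\in\mathbb{Z}}\big\|_{n/2}\leq C_0.
\]
\end{cor}

\begin{proof}
If $A$ supports $C$ at $x$ with outer unit normal $v$, then $v$ is a subgradient of $d(\cdot,C)$ at $x$, with linearization error $\ip v{x-\bar x}=d(\bar x,A)$. Apply Theorem \ref{thm:sum}(b) to finitely many of the scales $t_k=2^{-k}$, and take suprema.
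\end{proof}

In this notation, \cite[Theorem 3.4]{Pan14} says that $\omega(t)\to0$ as $t\searrow0$, and the SOSH property says that $\omega(t)=O(t)$.

\section{\label{sec:rates}Convergence rates for the SIP and the CIP}

In this section, $q$ is given by \eqref{eq:q}. The mechanism behind \cite[Theorems 3.10 and 4.4]{Pan14} is that the error has dropped sharply whenever a new normal is close to the normal of a stored halfspace. Step 1 of the next proof is that observation. Step 2 bounds all of these drops together.

\begin{thm}\label{thm:pairs}
(Summability of error ratios) Consider a $\kappa$-regular run of Algorithm \ref{alg}. Let $0\leq\bar\alpha<\sin^{-1}(1/\kappa)$ and $\sigma:=\sin(\sin^{-1}(1/\kappa)-\bar\alpha)$. Let $J$ be a set of indices, and suppose that for each $j\in J$ we are given $k(j)>j$ such that $x_{k(j)}\in H_j\setminus K$ and $\angle(y_j,y_{k(j)})\leq\bar\alpha$. Then
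\[
\big\|\{\rho_{k(j)}/\rho_j\}_{j\in J}\big\|_q\leq3C_0\kappa^3/\sigma.
\]
\end{thm}

\begin{proof}
Let $b_i$ be the linearization error \eqref{eq:b} at the $i$th iterate.

\textbf{Step 1: Bounding $\rho_{k(j)}$ by $b_j$.}

Since $f(\bar x)=0$, convexity and \eqref{eq:reg} give $\ip{y_i}{x_i-\bar x}\geq f(x_i)\geq L\rho_i/\kappa$. It follows that $\kappa\geq1$, that $\|y_i\|\geq L/\kappa$, and that $\angle(y_i,x_i-\bar x)\leq\cos^{-1}(1/\kappa)$. For $k=k(j)$, the triangle inequality for angles gives
\[
\angle(y_j,x_k-\bar x)\leq\cos^{-1}(1/\kappa)+\bar\alpha=\cos^{-1}\sigma.
\]
As $x_k$ lies in $H_j=\{x\mid\ip{y_j}{x-\bar x}\leq b_j\}$, we get
\begin{equation}\label{eq:drop}
\frac{\sigma L}\kappa\rho_k\leq\ip{y_j}{x_k-\bar x}\leq b_j.
\end{equation}

\textbf{Step 2: Summing the linearization errors.}

By \eqref{eq:fejer} and \eqref{eq:reg}, we have $\rho_{i+1}^2\leq(1-\kappa^{-2})\rho_i^2$. So $\rho_{i+m}\leq\rho_i/2$ for $m:=\lceil2\kappa^2\rceil\leq3\kappa^2$. Apply Theorem \ref{thm:sum} with $t_i=\rho_i$ to each residue class modulo $m$, using part (a) for the CIP and part (b) for the SIP. This gives
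\[
\|\{b_i/\rho_i\}\|_q\leq3\kappa^2C_0L,
\]
where $i$ ranges over the iterates outside $K$. Combining with \eqref{eq:drop} ends the proof.
\end{proof}

\begin{cor}\label{cor:uniform}
(Uniform superlinear rate) Consider a $\kappa$-regular run of Algorithm \ref{alg}. Let $p$ be such that among any $p+1$ unit vectors in $\R^n$, two make an angle of at most $\frac12\sin^{-1}(1/\kappa)$. One may take $p=\lceil(5\kappa)^n\rceil$. If $\bar p\geq p-1$, then with $A:=6C_0\kappa^4$,
\begin{equation}\label{eq:uniform}
\big\|\{\rho_{(s+1)p}/\rho_{sp}\}_{s\geq0}\big\|_q\leq A\quad\text{and}\quad\rho_{Np}\leq\big(AN^{-1/q}\big)^N\rho_0\ \text{ for all }N\geq1.
\end{equation}
In particular, $\rho_i\leq\epsilon\rho_0$ after at most $(pq+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ iterations, where the term $o(1)$ depends only on $\epsilon$, $n$ and $\kappa$.
\end{cor}

\begin{proof}
Take $\bar\alpha=\frac12\sin^{-1}(1/\kappa)$, so that $\sigma=\sin\bar\alpha\geq1/(2\kappa)$. Unit vectors whose pairwise angles exceed $\bar\alpha$ are more than $1/(2\kappa)$ apart. Comparing volumes shows that there are at most $(4\kappa+1)^n$ of them, which justifies the stated choice of $p$.

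For each $s$ with $\rho_{(s+1)p}>0$, choose $sp\leq j<k\leq(s+1)p$ with $\angle(y_j,y_k)\leq\bar\alpha$. Then $x_k\in F_{k-1}\subset H_j$, and $\rho_{(s+1)p}/\rho_{sp}\leq\rho_k/\rho_j$. Different values of $s$ give different values of $j$, so Theorem \ref{thm:pairs} gives the first bound in \eqref{eq:uniform}. The inequality of arithmetic and geometric means then gives $(\rho_{Np}/\rho_0)^q\leq(A^q/N)^N$, which is the second. The iteration count follows by taking logarithms.
\end{proof}

\begin{cor}\label{cor:smooth}
(One-term ratios for smooth problems) Consider an infinite run of Algorithm \ref{alg} with any $\bar p\geq0$, in one of the following situations.
\begin{enumerate}
\item For the CIP, $f$ is differentiable at $\bar x$ and $\nabla f(\bar x)\neq0$.
\item For the SIP, \eqref{eq:CQ} holds, each $N_{K_l}(\bar x)$ contains at most one unit vector, and for all large $i$ the set generating $H_{i+1}$ does not contain $x_i$.
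\end{enumerate}
Then $\{\rho_{i+1}/\rho_i\}\in\ell^q$. Hence there is an $A$ such that $\rho_i\leq(Ai^{-1/q})^i\rho_0$ for all $i\geq1$.
\end{cor}

\begin{proof}
By Remark \ref{rem:reg}, a tail of the run is $\kappa$-regular for some $\kappa$. Fix $\bar\alpha\in(0,\sin^{-1}(1/\kappa))$. In case (1) we have $y_i\to\nabla f(\bar x)$, so Theorem \ref{thm:pairs} applies with $k(j)=j+1$ for all large $j$.

In case (2), for $x_i\notin K_l$, let $v_i^{(l)}$ be the unit normal obtained by projecting $x_i$ onto $K_l$, and let $b_i^{(l)}$ be the corresponding linearization error of $d(\cdot,K_l)$. Set $b_i^{(l)}=0$ if $x_i\in K_l$. The argument in Step 2 of Theorem \ref{thm:pairs}, applied to $d(\cdot,K_l)$, shows that $\{b_i^{(l)}/\rho_i\}\in\ell^{n/2}$ for each $l$.

If $v_i^{(l)}$ is defined for infinitely many $i$, then it converges to the unit vector in $N_{K_l}(\bar x)$, because the normal cone mapping has closed graph. So for large $i$, if $K_l$ generates $H_{i+1}$, then $\angle(v_i^{(l)},y_{i+1})\leq\bar\alpha$. As in Step 1, we get $\sigma\rho_{i+1}\leq\ip{v_i^{(l)}}{x_{i+1}-\bar x}\leq b_i^{(l)}$. Thus $\rho_{i+1}/\rho_i\leq\sigma^{-1}\sum_lb_i^{(l)}/\rho_i$ for large $i$. In both cases, the last assertion follows as in Corollary \ref{cor:uniform}.
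\end{proof}

The last condition in (2) holds if the iterates lie outside all of the sets. A condition of this kind is needed, both here and in \cite[Corollary 3.12]{Pan14}. Indeed, take $\bar p=0$ and two halfplanes forming an acute wedge, and start on the boundary of one of them and outside the other. The algorithm then reduces to alternating projections and converges only linearly.

\begin{rem}\label{rem:inexact}
(Inexact steps) In \cite{Pan14}, $x_{i+1}$ need only be a suitable Fej\'er monotone point of the stored polyhedron. Consider such an infinite run that converges to $\bar x\in K$ and satisfies \eqref{eq:reg}. Let $j_1<k_1\leq j_2<k_2\leq\cdots$ be pairs as in Theorem \ref{thm:pairs}. Inequality \eqref{eq:drop} is unchanged, and $b_j=o(\rho_j)$ by semismoothness. So $\rho_{j_{s+1}}\leq\rho_{k_s}\leq\rho_{j_s}/2$ for large $s$. Theorem \ref{thm:sum} then shows that $\{\rho_{k_s}/\rho_{j_s}\}\in\ell^q$ in this setting too.
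\end{rem}

\section{\label{sec:sharp}Sharpness of the rates}

We now show that membership in $\ell^q$ is the only asymptotic restriction on the ratios. We first choose the gradients, then the iterates, and lastly the function. Building counterexamples by interpolating such data is in the spirit of \cite{BDLM10,BP22}, where nested convex bodies in the plane are used. In particular, the bodies in \cite{BDLM10} have Hausdorff gaps that are not summable. The next lemma, a converse of Lemma \ref{lem:peel}(a), prescribes the gaps in any dimension.

Let $Q_0\subset\R^n$ be the closed ball with center $(\frac34,0,\dots,0)$ and radius $\frac14$. Its elements have norms in $[\frac12,1]$, and the angle between any two of them has cosine at least $\cos(2\sin^{-1}\frac13)=\frac79$.

\begin{lem}\label{lem:greedy}
(Gradients with prescribed gaps) Let $\delta_0,\delta_1,\ldots$ be positive numbers with $\|\{\delta_i\}\|_{(n+1)/2}\leq1/80$. Then there is a convergent sequence $\{g_i\}\subset Q_0$ such that, with $a_i:=g_i/\|g_i\|$,
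\begin{equation}\label{eq:gaps}
\ip{g_i-g_j}{a_i}\geq\delta_i\quad\text{whenever }j>i.
\end{equation}
\end{lem}

\begin{proof}
Let $T_i:=\sum_{j\geq i}\frac n4(2\delta_j)^{(n+1)/2}\nu_n$. Then $T_i\to0$, and
\[
T_0\leq20^{-(n+1)/2}\nu_n<4^{-n}\nu_n=\vol(Q_0).
\]
We construct decreasing compact sets $Q_i$ with $\vol(Q_i)>T_i$, together with closed cubes $R_i\supset Q_i$. Let $R_0$ be any cube containing $Q_0$.

Given $Q_i$, let $g_i$ be a point of largest norm in $Q_i$, and let
\[
Q_i':=\{g\in Q_i\mid\ip g{a_i}\leq\|g_i\|-\delta_i\}.
\]
The part removed lies in a cap of height $\delta_i$ of the ball $\|g_i\|\B$. Lemma \ref{lem:cap} gives
\begin{equation}\label{eq:surplus}
\vol(Q_i')-T_{i+1}\geq\vol(Q_i)-T_i>0.
\end{equation}
If $\vol(Q_i')>2^nT_{i+1}$, split $R_i$ into $2^n$ equal closed cubes, and let $R_{i+1}$ be one that meets $Q_i'$ in the largest volume. Otherwise, let $R_{i+1}=R_i$. In either case $Q_{i+1}:=Q_i'\cap R_{i+1}$ has volume greater than $T_{i+1}$.

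Since $g_j\in Q_i'$ for $j>i$, we have \eqref{eq:gaps}. Suppose no splitting occurs from some index $I$ on. Then \eqref{eq:surplus} gives $\vol(Q_i')\geq\vol(Q_I)-T_I>0$ for all $i\geq I$. As $T_i\to0$, this forces another splitting, a contradiction. So the diameters of the $Q_i$ tend to zero, and $\{g_i\}$ converges.
\end{proof}

The vector $w$ in the next result will be zero until Section \ref{sec:newton}.

\begin{prop}\label{prop:construct}
(Functions with prescribed linearizations) Let $\theta_0,\theta_1,\ldots$ be positive numbers with $\|\{\theta_i\}\|_{(n+1)/2}\leq1/400$. Then there are $g_i\in Q_0$ converging to some $g_\infty$, and points $x_i\in\R^n$, such that $\|x_0\|=1$ and, with $a_i:=g_i/\|g_i\|$,
\begin{equation}\label{eq:iterates}
\|x_{i+1}\|=\theta_i\|x_i\|,\qquad x_i-x_{i+1}=d_ia_i\ \text{ for some }d_i>\tfrac45\|x_i\|.
\end{equation}
Moreover, for each $w\in Q_0\cup\{0\}$ there is a convex $\mathcal{C}^1$ function $f_w:\R^n\to\R$ such that $f_w(0)=0$, $\nabla f_w(0)=g_\infty+w$, and
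\begin{equation}\label{eq:jets}
f_w(x)=\ip{g_i+w}{x-x_{i+1}},\qquad\nabla f_w(x)=g_i+w
\end{equation}
for all $x$ in the segment $I_i:=\{x_{i+1}+td_ia_i\mid\frac12\leq t\leq1\}$.
\end{prop}

\begin{proof}
\textbf{Step 1: Choosing the gradients and the points.}

Take $\{g_i\}$ from Lemma \ref{lem:greedy} with $\delta_i=5\theta_i$. Let $\rho_0=1$ and $\rho_{i+1}=\theta_i\rho_i$. For a fixed $N$, choose any $x_N$ of norm $\rho_N$. For $i=N-1,\dots,0$, let $x_i$ be the point where the ray $x_{i+1}+\R_+a_i$ meets the sphere of radius $\rho_i$ about the origin. Letting $N\to\infty$ along a diagonal subsequence, we obtain an infinite sequence with $\|x_i\|=\rho_i$ and $x_i-x_{i+1}=d_ia_i$, where $d_i\geq\rho_i-\rho_{i+1}>\frac45\rho_i$. In particular,
\begin{equation}\label{eq:series}
x_i=\sum_{j\geq i}d_ja_j.
\end{equation}

\textbf{Step 2: Comparing the linearizations.}

Let $h_i(x):=\ip{g_i+w}{x-x_{i+1}}$. We allow the index $i=\infty$, with $x_{\infty+1}:=0$ and $I_\infty:=\{0\}$. We claim that
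\begin{equation}\label{eq:strict}
h_i(x)>h_j(x)\quad\text{whenever }x\in I_i\text{ and }j\neq i.
\end{equation}
Note that every $g_j+w$ has a positive inner product with every $a_k$. By \eqref{eq:series}, we have $h_j(0)<0=h_\infty(0)$ for finite $j$, which settles the case $i=\infty$.

Now let $i$ be finite and $x=x_{i+1}+td_ia_i\in I_i$. If $j<i$, then $x_{j+1}-x$ is a nonnegative combination of the $a_k$, so $h_j(x)\leq0<h_i(x)$. If $i<j\leq\infty$, then \eqref{eq:gaps}, which extends to $j=\infty$ by continuity, gives
\begin{align*}
h_i(x)-h_j(x)&=td_i\ip{g_i-g_j}{a_i}-\ip{g_j+w}{x_{i+1}}+\ip{g_j+w}{x_{j+1}}\\
&\geq\tfrac12d_i\cdot5\theta_i-2\rho_{i+1}>0.
\end{align*}

\textbf{Step 3: Extending to $\R^n$.}

By \eqref{eq:strict}, the sets $I_i$ are disjoint. They shrink to the origin, so $E:=\bigcup_{i\leq\infty}I_i$ is compact, and each $I_i$ with $i$ finite is relatively open in $E$. Set $\phi=h_i$ and $G=g_i+w$ on $I_i$. The map $G$ is continuous because $g_i\to g_\infty$. For $x\in I_i$ and $y\in I_j$, we have $\phi(y)+\ip{G(y)}{x-y}=h_j(x)\leq\phi(x)$, with equality only if $i=j$. Theorem \ref{thm:AM} now provides $f_w$.
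\end{proof}

\begin{thm}\label{thm:realize}
(Prescribing the error ratios) Let $q$ be as in \eqref{eq:q}, and let $\theta_0,\theta_1,\ldots$ be positive numbers with $\|\{\theta_i\}\|_q\leq1/400$.

(a) For the CIP, there are a convex $\mathcal{C}^1$ function on $\R^n$ and a starting point such that, for every $\bar p\in\{0,1,\dots\}\cup\{\infty\}$, Algorithm \ref{alg} gives
\[
\frac{\|x_{i+1}-\bar x\|}{\|x_i-\bar x\|}=\theta_i\quad\text{for all }i\geq0.
\]

(b) The same holds for the SIP, with two closed convex sets in $\R^n$ having $\mathcal{C}^1$ boundaries.

In both cases the run is $3$-regular and satisfies the hypotheses of Corollary \ref{cor:smooth}.
\end{thm}

\begin{proof}
For (a), take $f=f_0$ and $\{x_i\}$ from Proposition \ref{prop:construct}, and write $h_i(x)=\ip{g_i}{x-x_{i+1}}$. Since $x_i\in I_i$, we have $f(x_i)=\|g_i\|d_i>\frac25\|x_i\|$, and the halfspace generated at $x_i$ is $H_i=\{x\mid h_i(x)\leq0\}$. By \eqref{eq:iterates}, $x_{i+1}=P_{H_i}(x_i)$. By \eqref{eq:series},
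\begin{equation}\label{eq:old}
h_j(x_{i+1})\leq0\quad\text{for all }j\leq i.
\end{equation}
Hence $x_{i+1}\in F_i\subset H_i$, and so $x_{i+1}=P_{F_i}(x_i)$ for every $\bar p$. By induction, the algorithm produces $\{x_i\}$. The limit is $\bar x=0$, we have $\nabla f(0)=g_\infty\neq0$, and \eqref{eq:reg} holds with $L=1$ and $\kappa=3$.

For (b), we carry out the same construction in $\R^{n-1}$, where the exponent in Proposition \ref{prop:construct} is $n/2$. Define
\[
K_\pm:=\{(x,z)\in\R^{n-1}\times\R\mid f(x)\leq\pm z\}.
\]
The normal cones at the origin are generated by the linearly independent vectors $(g_\infty,\mp1)$, so \eqref{eq:CQ} holds. We show that the iterates from $(x_0,0)$ are the points $(x_i,0)$, each of which lies outside both sets.

Let $s:=\|g_i\|\in[\frac12,1]$ and $\xi:=x_{i+1}+d_ia_i/(1+s^2)\in I_i$. By \eqref{eq:jets}, we have $f(\xi)=sd_i/(1+s^2)$ and $\nabla f(\xi)=g_i$. Therefore
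\[
(x_i,0)-(\xi,\pm f(\xi))=f(\xi)\,(g_i,\mp1)\in N_{K_\pm}\big((\xi,\pm f(\xi))\big).
\]
So $(\xi,\pm f(\xi))$ is the projection of $(x_i,0)$ onto $K_\pm$, and the two halfspaces generated are $\{(x,z)\mid h_i(x)\leq\pm z\}$. Their intersection lies in $\{(x,z)\mid h_i(x)\leq0\}$, whose closest point to $(x_i,0)$ is $(x_{i+1},0)$. By \eqref{eq:old}, this point lies in every halfspace generated so far, so it is the next iterate. Finally,
\[
d\big((x_i,0),K_\pm\big)=\frac{sd_i}{\sqrt{1+s^2}}\geq\frac{d_i}{\sqrt5}\geq\frac{\|x_i\|}3,
\]
so the run is $3$-regular.
\end{proof}

Every sequence in $\ell^q$ has a tail of norm at most $1/400$. Combining Corollary \ref{cor:smooth} with Theorem \ref{thm:realize} thus gives the following.

\begin{cor}\label{cor:iff}
(Characterization of the error ratios) A sequence of positive numbers belongs to $\ell^q$ if and only if one of its tails is the sequence $\{\rho_{i+1}/\rho_i\}$ of a run satisfying the hypotheses of Corollary \ref{cor:smooth}.
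\end{cor}

\begin{example}\label{ex:slow}
(Slowest convergence) Let $\theta_i=c\,[(i+2)\log^2(i+2)]^{-1/q}$, with $c>0$ small enough for Theorem \ref{thm:realize} to apply. Then $\log(1/\rho_i)=(1/q+o(1))\,i\log i$. This one problem needs the number of iterations in \eqref{eq:count}, even if no halfspace is ever discarded. Corollary \ref{cor:smooth} gives the matching upper bound.
\end{example}

\begin{example}
(A long linear phase) Given $N$, let $\theta_i=N^{-1/q}/800$ for $i<N$, and let the remaining terms have $\ell^q$ norm at most $1/800$. Then $\rho_N=(N^{-1/q}/800)^N\rho_0$. Taking $N=\lfloor2^q\rfloor$ shows that, on a smooth problem with $\kappa=3$, the ratios can stay at or above $1/1600$ for a number of iterations that is exponential in $n$.
\end{example}

\begin{rem}
(The exponent in Corollary \ref{cor:sets}) In the proof of Theorem \ref{thm:realize}(b), the $i$th hyperplane supports $K_+$ at a point of $\B(0,\rho_i)$. By \eqref{eq:series}, its distance from the origin is $\ip{g_i}{x_{i+1}}/\sqrt{1+s^2}\geq\frac7{9\sqrt5}\rho_{i+1}\geq\rho_{i+1}/3$. So $\omega(t)\geq\theta_i/6$ on $[\rho_i,2\rho_i]$. These intervals are disjoint, and each contains a power of $2$. Example \ref{ex:slow} thus shows that $n/2$ cannot be replaced by a smaller exponent in Corollary \ref{cor:sets}.
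\end{rem}

These lower bounds concern Algorithm \ref{alg}, and not all algorithms for the two problems. For instance, when $f$ takes a negative value, aiming at slightly negative levels gives finite convergence \cite{Fuk82}.

\section{\label{sec:newton}Newton's method for convex equations}

Let $F:\R^n\to\R^n$ have components $F_l=\phi_l-\psi_l$, where $\phi_l$ and $\psi_l$ are convex functions on $\R^n$. We consider the iteration
\begin{equation}\label{eq:newton}
x_{i+1}=x_i-J_i^{-1}F(x_i),
\end{equation}
where $J_i$ is invertible and its $l$th row lies in $\partial\phi_l(x_i)-\partial\psi_l(x_i)$. The rows of any element of the Clarke Jacobian of $F$ at $x_i$ have this form. So \eqref{eq:newton} includes both the classical Newton method and the method of \cite{QS93}.

\begin{thm}\label{thm:newton}
(Error ratios of Newton's method)

(a) Suppose $F(\bar x)=0$, the iterates \eqref{eq:newton} converge to $\bar x$ without reaching it, and $M:=\sup_i\|J_i^{-1}\|<\infty$. Then the ratios $\|x_{i+1}-\bar x\|/\|x_i-\bar x\|$ are in $\ell^{(n+1)/2}$.

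(b) Every positive sequence with $\|\{\theta_i\}\|_{(n+1)/2}\leq1/400$ is the sequence of these ratios for the classical Newton method on some $F$ with convex $\mathcal{C}^1$ components, $F(\bar x)=0$ and $F'(\bar x)$ invertible.
\end{thm}

\begin{proof}
For (a), we have $J_i(x_{i+1}-\bar x)=F(\bar x)-F(x_i)-J_i(\bar x-x_i)$. The $l$th entry of the right side is the linearization error of $\phi_l$ minus that of $\psi_l$. Let $b_i$ be the sum of all $2n$ of these nonnegative errors. It is a linearization error at $x_i$ of the convex function $f:=\sum_l(\phi_l+\psi_l)$. With $\rho_i=\|x_i-\bar x\|$, we get $\rho_{i+1}\leq Mb_i$. By semismoothness \cite{Mif77}, $b_i=o(\rho_i)$, so $\rho_{i+1}\leq\rho_i/2$ for large $i$. Now apply Theorem \ref{thm:sum}(a) to a tail, with $t_i=\rho_i$ and with $L$ a Lipschitz constant of $f$ near $\bar x$.

For (b), choose affinely independent points $w_1,\dots,w_n\in Q_0$ with first coordinate $\frac34$. Let $F:=(f_{w_1},\dots,f_{w_n})$ and $\{x_i\}$ be given by Proposition \ref{prop:construct}, so that $F(0)=0$. For any $g\in Q_0$, the vectors $g+w_1,\dots,g+w_n$ are affinely independent and lie in a hyperplane that misses the origin, so they are linearly independent. Hence $F'(0)$ and all the $F'(x_i)$ are invertible. By \eqref{eq:jets}, $F(x_i)=F'(x_i)(x_i-x_{i+1})$, so $\{x_i\}$ is the Newton sequence from $x_0$. It has the required ratios by \eqref{eq:iterates}.
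\end{proof}

\section{Conclusion}

In finite dimensions, the superlinear convergence of supporting halfspace algorithms on regular convex problems cannot be arbitrarily slow. For smooth problems, the possible sequences of error ratios are, up to finitely many terms, exactly the positive sequences in $\ell^{n/2}$ for the SIP, and in $\ell^{(n+1)/2}$ for the CIP and for Newton's method. This also measures what the SOSH property contributes: it lowers the worst case order of the number of iterations from $\log(1/\epsilon)/\log\log(1/\epsilon)$ to $\log\log(1/\epsilon)$. For nonsmooth problems, our bounds on the leading constant differ by the factor $p$ of Corollary \ref{cor:uniform}, and we have not closed this gap.

\end{document}
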